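# Beyond Advanced Composition for Differentially Oblivious Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A differentially oblivious (DO) database pads each table that it computes in order to hide the table's size. When $k$ tables share one privacy budget, the advanced composition theorem of Zhou, Zhao, Chan, and Shi calls for padding of order $\sqrt k$ per table. Much better bounds are known for selections, whose sizes are linear in the data, but they do not cover joins or grouping.

We show that the $\sqrt k$ can be avoided for all positive relational queries (select, project, join, union, distinct) in which an output row derives from a constant number of input rows. The workload must be fixed in advance. Our bounds concern table lengths, and we compute the lengths in exponential time.

First, for any constant $\alpha>0$, all but an $\alpha$ fraction of the tables can be padded to at most $1+\alpha$ times their largest size on databases within polylogarithmic distance of the input. This distance does not depend on $k$. Second, for any constant $\gamma>0$, *every* table can be padded correctly with total length within $k^{\gamma}\cdot\mathrm{polylog}$ of what is needed when each table has the whole budget to itself. Both results come from a new private synthetic data theorem for non-linear queries with certificates. For arbitrary neighbor-preserving queries that read public sets of slots, we show that padding of $\alpha$ times the input size plus $k^\gamma\cdot\mathrm{polylog}$ suffices.

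## 1 Introduction

Differential obliviousness (DO) [CCMS19] asks that the memory accesses of a program be differentially private (DP). Its largest savings come from padding. A fully oblivious database must extend each intermediate table to its worst-case size, whereas a DO database can use a private upper bound on the actual size [BHE+18, CZSC21, QJS+22].

**Composition and padding.** A database computes many tables from the same rows, so its privacy budget must be shared. Zhou et al. [ZSCM23] introduced neighbor-preserving DO (NPDO) to make DO operators composable, and Zhou, Zhao, Chan, and Shi [ZZCS24] proved advanced composition for it. Under their theorem, each of $k$ operators receives a budget of about $\epsilon/\sqrt k$ and adds about $\sqrt k/\epsilon$ filler rows. For large workloads, this erases the advantage over full obliviousness.

Joins are not neighbor-preserving, so we measure padding by a *radius*. A database is a subset $x$ of a finite universe $X$ of rows. If $f(x)$ is the size of a table, let
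$$f^{+R}(x):=\max_{Z\subseteq X,\ |Z|\le R} f(x\cup Z).$$
One monotone query can be padded to $f^{+R}(x)$ with $R=\widetilde O(1/\epsilon)$. For $k$ queries, advanced composition gives $R=\widetilde O(\sqrt k/\epsilon)$. Mechanisms for general low-sensitivity queries [DRV10, RR10] give $R=\widetilde O(\sqrt{|x|}/\epsilon)$.

**Question 1: is the square root necessary?** Padding can tolerate a small multiplicative error. For counting queries, Ghazi et al. [GGK+25] showed that this tolerance makes the additive error polylogarithmic. Their algorithm splits the database into parts and adds up the answers. This fails for the number of groups in a table and for the size of a join.

> *Can non-linear relational queries share a privacy budget with only polylogarithmic radius?*

**Question 2: exact outputs.** A statistical estimate may occasionally be too small. A padded length may not, since rows would be lost.

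> *If every table must fit, how much more do $k$ queries cost together than separately?*

### 1.1 Main Result 1: A Radius Independent of the Number of Queries

**Definition 1.1** (Positive query). *A function $f:2^X\to\mathbb N$ is a positive query of width $r$ if*
$$f(x)=\max_{\mathcal W\in\mathfrak F}\ \big|\{W\in\mathcal W: W\subseteq x\}\big|,$$
*where $\mathfrak F$ is a finite nonempty family of finite lists $\mathcal W$ of subsets of $X$, each subset having size at most $r$.*

Consider a plan built from selection, projection, join, union, and duplicate elimination, with arbitrary predicates and self-joins. If every output row derives from at most $r$ input rows, its output size is a positive query of width $r$: a list picks one derivation for each possible output row. The number of groups, the rank of the rows in a matroid, and the maximum matching size of an edge table all have width 1.

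Throughout, $\epsilon,\delta,\beta\in(0,1]$, the number $V\ge 1$ is a public bound on all query values, and $L:=2+\ln(|X|V/(\beta\delta))$.

**Theorem 1.2** (Most tables). *Fix $r\ge1$ and $\alpha\in(0,1]$. There is a constant $C$ such that the following holds for $R=\lceil (L/\epsilon)^C\rceil$. For any positive queries $f_1,\dots,f_k$ of width $r$, there is an $(\epsilon,\delta)$-DP algorithm that outputs $v_1,\dots,v_k$ such that, for every $x$, with probability at least $1-\beta$, all but $\alpha k$ indices $t$ satisfy*
$$f_t(x)\ \le\ v_t\ \le\ (1+\alpha)\,f_t^{+R}(x). \tag{1}$$

If $f_t$ has sensitivity 1, the upper bound is at most $(1+\alpha)(f_t(x)+R)$. Some restriction on the queries is needed: allowing one bag difference per query forces $R=\Omega(\sqrt k)$ (Proposition 4.3).

**Challenges and technical highlight.** The value of a positive query has a *certificate*, a set of rows that guarantees it. A row that lies in few certificates should pay for few queries. However, certificates depend on the data, and some rows lie in a great many of them. These heavy rows can be neither named nor discarded. We proceed as follows.

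1. *Label a random sample of queries.* We label small blocks of the sample, each by an exponential mechanism whose score discounts small sets of rows. Advanced composition is applied across the blocks. Only a sample of the workload is charged to the budget.

2. *Replace heavy rows by public decoys.* We choose synthetic rows that reproduce the labels when combined with the real light rows. The heavy rows are then no longer needed, so a larger sample can be labeled. We repeat until every row has been replaced.

3. *Leave a gap between heavy and light.* The choice of decoys depends on the light rows, and it is private for them only if they are much lighter than the rows being replaced. We therefore ignore thin bands of intermediate weight. For a suitable shift, all the bands together carry little weight.

### 1.2 Main Result 2: Padding Every Table

The exceptional queries in Theorem 1.2 may be underestimated. We remove the exceptions at a small cost.

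**Theorem 1.3** (Every table). *Fix $r\ge 1$ and $\gamma>0$. There is a constant $C$ such that the following holds for $R=\lceil((L+\ln k)/\epsilon)^C\rceil$. For any positive queries $f_1,\dots,f_k$ of width $r$, there is an $(\epsilon,\delta)$-DP algorithm such that, for every $x$, with probability at least $1-\beta$,*
$$v_t\ge f_t(x)\ \text{ for all } t,\qquad \sum_t v_t\le 8k^{\gamma}\sum_t f_t^{+R}(x).$$

By Section 2.1, this gives an always-correct DO engine. Its total length is nearly optimal on every database. Indeed, consider any always-correct $(\epsilon,\delta)$-DP padding of a *single* query $f$, with $\delta\le e^{-r\epsilon}/(2r)$. By group privacy, it is at least $f^{+r}(x)$ with probability at least $1/2$. Moreover $f^{+R}\le R^r f^{+r}$, because each derivation uses at most $r$ of the $R$ added rows. Thus sharing the budget costs a factor of only $k^\gamma((L+\ln k)/\epsilon)^{O(1)}$.

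Our last result treats neighbor-preserving pipelines as black boxes, so negation is allowed. It requires that each pipeline read a public set of slots.

**Theorem 1.4** (Black-box pipelines). *Fix $\alpha,\gamma>0$. There is a constant $C$ such that the following holds. Let databases be strings in $\Sigma^n$, with $\Sigma$ finite and neighbors differing in one slot. Let $g_1,\dots,g_k:\Sigma^n\to\mathbb R$ have sensitivity 1, where $g_t$ depends only on a public set $S_t$ of slots. Put $L_1=5+\ln(nk|\Sigma|/(\beta\delta))$. There is an $(\epsilon,\delta)$-DP algorithm such that, with probability at least $1-\beta$, every $t$ satisfies*
$$|v_t-g_t(x)|\le \alpha|S_t|+\min(n,k)^{\gamma}(L_1/\epsilon)^C .$$

**Limitations.** All workloads are non-adaptive, and all algorithms take exponential time. The exponents $C$ grow as $\alpha$ and $\gamma$ shrink. We do not know whether (1) can hold for every query at once.

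### 1.3 Additional Related Work

Bater et al. [BHE+18] leave the optimization of padding across a workload as future work. Dong and Yi [DY22] ask how to answer many conjunctive queries better than by composition. Later work [DSY23, GHKM23] treats sums over join results, with errors polynomial in the number of queries or in the join size. Multiplicative error has also been used to avoid additive lower bounds for particular streaming statistics [ACS26]. The theory of NPDO has been developed further in [CX24, CSZZ26].

The closest result is [GGK+25]. It is accurate on every query, but applies only to linear ones. To our knowledge, no subpolynomial radius was known for the queries of Definition 1.1, even on average.

We borrow several ideas. Definition 1.1 is the unweighted form of the MPH hierarchy [FFI+15], and certificates come from Talagrand's concentration inequalities [Tal95]. Our penalized scores are Lipschitz extensions, as in [KNRS13, BBDS13]. Protecting the light rows resembles analyst privacy [HRU13], and shifting the bands follows Baker [Bak94]. Section 4.2 uses the shifted inverse mechanism [FDY22] and noisy group testing [Che09]. Section 5 combines private boosting [DRV10] with individual privacy accounting [KMS21, CL23].

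## 2 Preliminaries

We write $[u]_+=\max(u,0)$ and $a(E)=\sum_{z\in E}a(z)$. The notation $\mathbb E_t$ denotes the average over $t\in[k]$. Outside Section 5, two databases are neighbors if they differ by adding or removing a row.

### 2.1 Execution Model

We use the padded model of [BHE+18]. The base table occupies an array of public capacity. The engine computes a length for every table in the workload, including intermediate ones. It then evaluates each operator by a fully oblivious algorithm whose accesses depend only on these lengths. The lengths are computed by a fixed circuit, whose cost we do not count. The engine is therefore DO whenever the lengths are DP.

Suppose the lengths are $(\epsilon,\delta)$-DP and are all large enough with probability $1-\beta$. Replacing $v_t$ by $\max(v_t,f_t(x))$ makes the engine always correct and $(\epsilon,\delta+(1+e^\epsilon)\beta)$-DO. If the tables are deterministic and neighbor-preserving, the engine is also NPDO with the same parameters.

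### 2.2 Privacy Tools

**Fact 2.1** (Exponential mechanism [MT07]). *Suppose each of $N$ candidates has a score of sensitivity at most $\Delta$. There is an $\epsilon$-DP algorithm that, with probability at least $1-e^{-\tau}$, returns a candidate whose score is within $(2\Delta/\epsilon)(\ln N+\tau)$ of the minimum.*

**Fact 2.2** (Advanced composition [DRV10]). *An adaptive composition of $\epsilon_i$-DP algorithms, with fixed $\epsilon_i\le1$ and $\sigma=\sum_i\epsilon_i^2$, is $(\sqrt{2\sigma\ln(1/\delta)}+2\sigma,\ \delta)$-DP.*

**Lemma 2.3.** *If $Q:2^X\to\mathbb R$ is nondecreasing and $\lambda\ge0$, then $x\mapsto\min_{E\subseteq x}\{Q(x\setminus E)+\lambda|E|\}$ has sensitivity at most $\lambda$.*

*Proof.* Adding a row $z$ to $x$ raises the minimum by at most $\lambda$, since $z$ can be added to $E$. It does not lower the minimum, since $x\setminus(E\setminus\{z\})\subseteq (x\cup\{z\})\setminus E$. □

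## 3 Synthetic Data for Certifiable Queries

**Definition 3.1** (Certifiable query). *A function $f:2^X\to\mathbb R$ is $m$-certifiable if every $y\subseteq X$ has a certificate. This is a function $a:X\to[0,1]$, supported on $y$, with $a(X)\le m$ and*
$$f(y')\ge f(y)-a(y\setminus y')\quad\text{for all }y'\subseteq X.$$

Such a function is nondecreasing, has sensitivity at most 1, and takes values in $[f(\emptyset),f(\emptyset)+m]$.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds. Let $\alpha\in(0,1]$, and let $f_1,\dots,f_k$ be $m$-certifiable, where*
$$m\ge\Big(\frac{2+\ln(|X|/(\beta\delta))}{\alpha\epsilon}\Big)^{C/\alpha}.$$
*There is an $(\epsilon,\delta)$-DP algorithm that outputs $h\subseteq X$ such that, with probability at least $1-\beta$,*
$$\mathbb E_t\,|f_t(h)-f_t(x)|\le\alpha m.$$

**Proof roadmap.** We build $h$ in stages and keep two invariants. *Completeness* says that $h$ and the light rows of $x$ certify almost all of the mean query value. *Soundness* says that, after a few rows of $x$ are deleted, adding $h$ raises the queries little above their true values. A database with nearly the right mean and almost no overestimates is accurate on average.

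### 3.1 Parameters and the Completeness Score

We may assume $m\le|X|/\alpha$, since otherwise any $h$ works. Set
$$L_0=10\ln\frac{2|X|}{\alpha\beta\delta},\quad B=\Big\lceil\frac2\alpha\Big\rceil,\quad D=\lceil\log_2|X|\rceil+1,\quad \eta=\frac1{\lceil200D/\alpha\rceil},\quad K=\Big\lceil\frac{100L_0^2}{\eta^3\epsilon}\Big\rceil .$$
Then $D\le L_0$, and for large $C$ the hypothesis gives $m\ge K^{B+5}$. Also set
$$Q=\lceil4mK^B/\eta^2\rceil,\qquad \epsilon_0=\frac{64L_0^2}{\eta^3m},\qquad \epsilon_1=\frac{\epsilon}{10L_0}.$$

Normalize the queries as $F_t=(f_t-f_t(\emptyset))/m\in[0,1]$. Certificates now have entries at most $1/m$ and total weight at most 1. Let $\bar F=\mathbb E_tF_t$. For each $y\subseteq X$, fix a certificate $\ell_y$ of $\bar F$ at $y$ by averaging certificates of the $F_t$.

For a *shift* $u\in\{0,\dots,B-1\}$, define
$$N_j=mK^{u+(j-1)B},\qquad \phi_1=1/m,\qquad \phi_{j+1}=1/(KN_j)\qquad(j\in[D]).$$
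Note that $K\le\phi_j/\phi_{j+1}\le K^B$. Relative to $y$, a row $z$ is in *class $j$* if $\ell_y(z)\in(1/N_j,\phi_j]$, and in *band $j$* if $\ell_y(z)\in(\phi_{j+1},1/N_j]$. Class $j$ has at most $N_j$ rows. Let $U_j(y)$ be the union of classes $j+1,\dots,D$, and define
$$\mathsf{Comp}_j(h,x)=\max_{y\subseteq X}\Big\{\bar F(y)-\ell_y\big(X\setminus(h\cup(x\cap U_j(y)))\big)\Big\}.$$
This score has sensitivity at most $\phi_{j+1}$ in $x$. Since $U_D(y)$ is empty, we have $\mathsf{Comp}_D(h,x)\le\bar F(h)$.

**Lemma 3.3.** *Some shift $u$ has $\mathsf{Comp}_0(\emptyset,x)\ge\bar F(x)-1/B-\eta$.*

*Proof.* Take $y=x$. A row outside all classes lies in a band or has weight at most $1/N_D$. Rows of the second kind weigh at most $|X|/N_D\le1/m\le\eta$ in total. Bands of different shifts are disjoint, so for some shift they weigh at most $1/B$ in total. □

### 3.2 The Algorithm

**Initialization.** For each shift, release $\mathsf{Comp}_0(\emptyset,x)$ with Laplace noise of scale $1/(m\epsilon_0)$. Keep the shift with the largest released value, and let $c_0$ be that value minus $\eta$. Put $c_j=c_0-6j\eta$ and $h_0=\emptyset$.

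**Stage $j=1,\dots,D$.** Write $h=h_{j-1}$, $\phi=\phi_j$, $\phi'=\phi_{j+1}$, and $G_t(y)=F_t(h\cup y)$.

1. *Sample.* Draw $Q$ blocks, each consisting of $s=\lceil L_0/(m\phi)\rceil$ independent uniform indices from $[k]$.

2. *Label.* For each block $(t_1,\dots,t_s)$, choose $b\in\{0,\eta,2\eta,\dots,1\}^s$ by the $\epsilon_0$-DP exponential mechanism with score $\mathsf{Over}(b)+\mathsf{Under}(b)$, where
$$\mathsf{Over}(b)=\min_{E\subseteq x}\Big\{\operatorname{avg}_i\,[G_{t_i}(x\setminus E)-b_i]_++\frac{4\phi}{\eta}|E|\Big\},$$
$$\mathsf{Under}(b)=\max_{E\subseteq x}\Big\{\operatorname{avg}_i\,[b_i-G_{t_i}(x\setminus E)]_+-\frac{4\phi}{\eta^2}|E|\Big\}.$$

3. *Choose decoys.* Let $i$ now range over all $Qs$ samples. Choose $H\subseteq X$ with $|H|\le N_j$ by the $\epsilon_1$-DP exponential mechanism with score
$$\big[c_{j-1}-\mathsf{Comp}_j(h\cup H,x)\big]_++\min_{E\subseteq x}\Big\{\operatorname{avg}_i\,[G_{t_i}(H\cup(x\setminus E))-b_i]_++\frac{\phi'}{\eta^2}|E|\Big\}. \tag{2}$$
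Set $h_j=h\cup H$.

The output is $h_D$.

**Privacy.** By Lemma 2.3, the label score has sensitivity at most $8\phi/\eta^2$, and score (2) has sensitivity at most $2\phi'/\eta^2$. The mechanisms are run with these bounds. There are at most $2DQ$ mechanisms with parameter $\epsilon_0$ and $D$ with parameter $\epsilon_1$. Since $m\ge K^{B+5}$,
$$DQ\epsilon_0^2\le\frac{20480\,L_0^5K^B}{\eta^8m}\le\frac{\epsilon^2}{100L_0},\qquad D\epsilon_1^2\le\frac{\epsilon^2}{100L_0}.$$
Fact 2.2 shows that the algorithm is $(\epsilon,\delta)$-DP.

### 3.3 Accuracy of the Labels

Repeating every query equally often changes nothing, so assume $k\ge1/\phi_{D+1}$. Fix a stage and condition on all earlier ones. The following lemma is used only in the analysis.

**Lemma 3.4** (Spreading the certificates). *There are $Z\subseteq x$ with $|Z|\le\eta/\phi$ and functions $a_t:X\to[0,1/m]$ such that $\mathbb E_t\,a_t(z)\le2\phi/\eta$ for every $z$, and*
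$$G_t(x\setminus E)\ge G_t(x\setminus Z)-a_t(E)\quad\text{for all } t \text{ and all } E\subseteq x.$$

*Proof.* Process $t=1,\dots,k$. Call a row $z$ *saturated* once the certificates chosen so far satisfy $\frac1k\sum_{t'}a_{t'}(z)\ge\phi/\eta$. Let $y_t$ be the set of unsaturated rows of $x$ when $t$ is reached. Let $a_t$ be a certificate of $F_t$ at $h\cup y_t$, restricted to $y_t\setminus h$.

Let $Z$ be the final saturated set. The total weight $\mathbb E_t\,a_t(X)$ is at most 1, so $|Z|\le\eta/\phi$. No row receives more than $\phi/\eta+1/k\le2\phi/\eta$. Finally, $G_t(x\setminus E)\ge G_t(y_t)-a_t(E)$ and $y_t\supseteq x\setminus Z$. □

**Lemma 3.5.** *For each block, with probability at least $1-(|X|+1)e^{-L_0}$,*
$$\operatorname{avg}_i\,[b_i-G_{t_i}(x\setminus E)]_+\le3\eta+\frac{4\phi}{\eta^2}|E|\quad\text{for all }E\subseteq x, \tag{3}$$
$$\operatorname{avg}_i\,[G_{t_i}(x\setminus Z)-b_i]_+\le3\eta. \tag{4}$$

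*Proof.* We first exhibit labels of small score. Let $E^*$ minimize $\operatorname{avg}_iG_{t_i}(x\setminus E)+4\phi|E|/\eta^2$. Comparing with $E=\emptyset$ gives $|E^*|\le\eta^2/(4\phi)$. Let $b_i^*$ be $G_{t_i}(x\setminus E^*)$ rounded down to the grid. Then $\mathsf{Over}(b^*)\le2\eta$. For every $E$, monotonicity and the choice of $E^*$ give
$$\operatorname{avg}_i[b_i^*-G_{t_i}(x\setminus E)]_+\le\operatorname{avg}_i\big(G_{t_i}(x\setminus E^*)-G_{t_i}(x\setminus(E\cup E^*))\big)\le\frac{4\phi}{\eta^2}|E|.$$
Hence $\mathsf{Under}(b^*)=0$.

There are at most $e^{sL_0}$ candidates, and $s\le2L_0/(m\phi)$. Except with probability $e^{-L_0}$, the exponential mechanism therefore loses at most $\frac{16\phi}{\eta^2\epsilon_0}\cdot2sL_0\le\eta$. Both parts of the score are nonnegative, so each is at most $3\eta$. The bound on $\mathsf{Under}$ is (3).

For each row $z$, the variables $m\,a_{t_i}(z)$ are independent and lie in $[0,1]$. Their sum has mean at most $\mu=2sm\phi/\eta$, and $\mu\ge3L_0$. By the Chernoff bound, $\operatorname{avg}_ia_{t_i}(z)\le4\phi/\eta$ except with probability $e^{-L_0}$. Suppose this holds for all $z$, and let $E$ attain the minimum in $\mathsf{Over}(b)$. By Lemma 3.4,
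$$\operatorname{avg}_i[G_{t_i}(x\setminus Z)-b_i]_+\le\operatorname{avg}_i[G_{t_i}(x\setminus E)-b_i]_++\frac{4\phi}{\eta}|E|=\mathsf{Over}(b).$$
This proves (4). □

The set $Z$ in (4) is the same for all blocks. This is what allows one set of decoys to fit all the labels.

### 3.4 Proof of Theorem 3.2

We show that after stage $j$:

- **Completeness.** $\mathsf{Comp}_j(h_j,x)\ge c_j$.
- **Soundness.** Some $E_j\subseteq x$ with $|E_j|\le6\eta^3/\phi_{j+1}$ satisfies
$$\mathbb E_t\,[F_t(h_j\cup(x\setminus E_j))-F_t(x)]_+\le35j\eta.$$

Each initial Laplace noise is at most $\eta$ in absolute value, except with probability $e^{-L_0}$. Then both invariants hold for $j=0$ with $E_0=\emptyset$, and Lemma 3.3 gives
$$c_0\ge\bar F(x)-1/B-3\eta. \tag{5}$$
Now consider stage $j$. Assume that (3) and (4) hold in every block, and hence for the whole sample.

*A good candidate exists.* Let $y$ attain the maximum in $\mathsf{Comp}_{j-1}(h,x)$. Let $H^*$ consist of the rows of $x\setminus Z$ in class $j$ relative to $y$. Then $|H^*|\le N_j$, and
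$$\mathsf{Comp}_j(h\cup H^*,x)\ge \mathsf{Comp}_{j-1}(h,x)-\phi|Z|\ge c_{j-1}-\eta.$$
Take $E=Z$ in (2). Since $H^*\subseteq x\setminus Z$, inequality (4) bounds the second term by $3\eta+\phi'/(\eta\phi)\le4\eta$. Thus $H^*$ has score at most $5\eta$.

*The chosen candidate is good.* There are at most $e^{N_jL_0}$ candidates. Except with probability $e^{-L_0}$, the exponential mechanism loses at most
$$\frac{4\phi'}{\eta^2\epsilon_1}\cdot2N_jL_0=\frac{80L_0^2}{\eta^2\epsilon K}\le\eta.$$
This step uses the band, through $\phi'N_j=1/K$. So $H$ has score at most $6\eta$, which proves completeness. Let $E_j$ attain the minimum in (2) for $H$. Then $|E_j|\le6\eta^3/\phi'$ and
$$\operatorname{avg}_i[G_{t_i}(H\cup(x\setminus E_j))-b_i]_+\le6\eta. \tag{6}$$

*The sample generalizes.* For $H',E'\subseteq X$ of size at most $1/\phi'$, define
$$e_t(H',E')=[G_t(H'\cup(x\setminus E'))-F_t(x)]_+\in[0,1].$$
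There are at most $e^{2L_0/\phi'}$ such pairs, and $Qs\ge4L_0/(\eta^2\phi')$. By Hoeffding's inequality, except with probability $e^{-L_0}$, every pair has sample average within $\eta$ of its mean.

The pair $(\emptyset,E_{j-1})$ thus has sample average at most $35(j-1)\eta+\eta$. For $E=E_{j-1}$, the right side of (3) is at most $27\eta$. Adding (6), the pair $(H,E_j)$ has sample average at most $35(j-1)\eta+34\eta$. Its mean is at most $35j\eta$, which proves soundness.

*Conclusion.* We have excluded at most $5DQ|X|\le50|X|^4/\alpha^2$ events, each of probability at most $e^{-L_0}$. Their total probability is at most $\beta$. By monotonicity, soundness gives $\mathbb E_t[F_t(h_D)-F_t(x)]_+\le35D\eta$. Completeness and (5) give $\bar F(x)-\bar F(h_D)\le1/B+3\eta+6D\eta$. Therefore
$$\mathbb E_t|F_t(h_D)-F_t(x)|=2\,\mathbb E_t[F_t(h_D)-F_t(x)]_++\bar F(x)-\bar F(h_D)\le\frac1B+79D\eta\le\alpha.\qquad\square$$

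## 4 Padding for Positive Queries

### 4.1 Proof of Theorem 1.2

Put $\rho=\alpha/10$ and take $R\ge r$. Queries that are identically zero receive $v_t=0$. All others have $f_t^{+R}(x)\ge1$.

**Threshold tests are certifiable.** Fix a positive query $f$ and an integer $\Lambda\ge1$. Let $\mathcal W$ range over all sublists of length $\Lambda$ of the lists defining $f$. If there is none, then $f<\Lambda$ everywhere and the test answers "no". Otherwise, let $\deg_{\mathcal W}(z)$ count the sets in $\mathcal W$ that contain $z$, and define
$$a_{\mathcal W}(z)=\min\{1,\ R\deg_{\mathcal W}(z)/\Lambda\},\qquad g(y)=-\min_{\mathcal W}a_{\mathcal W}(X\setminus y).$$
The minimizing $a_{\mathcal W}$, restricted to $y$, is a certificate. So $g$ is $rR$-certifiable.

If $f(x)\ge\Lambda$, then $g(x)=0$. Conversely, suppose $g(x)\ge-\rho R$, and take the minimizing list. At most $R$ rows of weight 1 are missing from $x$, and we add them. The other missing rows have total degree at most $\rho\Lambda$. Hence $f^{+R}(x)\ge(1-\rho)\Lambda$.

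Given one test for each query, apply Theorem 3.2 with $m=rR$ and accuracy $\rho^2/(20r)$. Answer "yes" exactly when $g(h)\ge-\rho R/2$. Call an answer a *lie* if it is "no" while $f(x)\ge\Lambda$, or "yes" while $f^{+R}(x)<(1-\rho)\Lambda$. A lie requires $|g(h)-g(x)|>\rho R/2$, so there are at most $\rho k/10$ lies.

**Searching despite lies.** Let $\Lambda_i=\lceil(1+\rho)^i\rceil$ for $i\ge0$, and let $I$ be least with $\Lambda_I>V$. Each query starts at position 0. In each of $T=4I$ rounds, a query at position $i$ is tested against $\Lambda_i$. It moves up by one on "yes" and down by one on "no". Position $-1$ always answers "yes". Finally, let $j$ be a median of its $T$ tested positions, and output $v=\Lambda_{j+1}-1$.

Each round uses parameters $(\epsilon/T,\delta/T,\beta/T)$. Since $T=O(L/\alpha)$, Theorem 3.2 applies when $C$ is large enough. With probability at least $1-\beta$, all but $\rho k$ queries receive at most $T/10$ lies.

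Fix such a query. Let $p$ be least with $\Lambda_p>f(x)$, and let $q$ be greatest with $(1-\rho)\Lambda_q\le f^{+R}(x)$. Then $q\ge\max(p-1,0)$. A truthful answer never leaves the interval $[p-1,q+1]$, and from outside it moves one step closer. The initial distance is at most $I$, and a lie adds at most 1. So at most $I+2T/10<T/2$ tested positions are outside the interval, and the median is inside. It follows that
$$f(x)\le\Lambda_p-1\le v<(1+\rho)^{q+2}\le\frac{(1+\rho)^2}{1-\rho}f^{+R}(x)\le(1+\alpha)f^{+R}(x).\qquad\square$$

### 4.2 Proof of Theorem 1.3

Put $\alpha=\min(\gamma/2,1/50)$ and $J=\lfloor\log_2k\rfloor+1$. We make at most $3J^2$ calls to the two lemmas below, and divide $\epsilon,\delta,\beta$ equally among them. Each lemma holds except with its share of the failure probability. Let $M=((L+\ln k)/\epsilon)^{O(1)}$ be a sufficiently large even integer, at least the radius of Theorem 1.2 for one call.

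Positive queries of width $r$ are closed under maxima. They are also closed under $f\mapsto f^{+M}$: include, for every $Z$ with $|Z|\le M$, the lists obtained by replacing each $W$ with $W\setminus Z$.

**Lemma 4.1** (One query; cf. [FDY22]). *For nondecreasing $\theta:2^X\to\{0,\dots,V\}$, one can privately find $\Lambda$ with $\theta(x)\le\Lambda\le\theta^{+M}(x)$.*

*Proof.* Let $d(\Lambda)$ be the least number of rows whose addition to $x$ makes $\theta\ge\Lambda$, or $\infty$ if this is impossible. Apply Fact 2.1 to $\Lambda\in\{0,\dots,\theta(X)\}$ with score $\max\{d(\Lambda)-M/2,\ M/2-d(\Lambda+1)\}$, which has sensitivity 1. The candidate $\theta^{+M/2}(x)$ has score at most 0, so the chosen score is below $M/2$. Then $d(\Lambda)<M$ and $d(\Lambda+1)>0$. □

**Lemma 4.2** (Halving the large queries). *Consider at most $k$ positive queries of width $r$, a public $\Lambda\ge0$, and a public integer $\kappa\ge1$. One can privately find a set $S$ of at most $\kappa$ queries with the following property. If at most $\kappa$ queries have $f^{+M}(x)>\Lambda$, then at most $\kappa/2$ queries outside $S$ have $f(x)>(1+\alpha)\Lambda$.*

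*Proof.* Let $Y$ be the set of queries with $f^{+M}(x)>\Lambda$, and $Y'$ the set with $f(x)>(1+\alpha)\Lambda$. Form $N$ random pools, each containing each query independently with probability $1/(2\kappa)$. Apply Theorem 1.2 to the maxima of the pools, and *flag* a pool if its output exceeds $(1+\alpha)\Lambda$. With at most $\alpha N$ exceptions, pools that meet $Y'$ are flagged and flagged pools meet $Y$.

Let $S$ be a set of at most $\kappa$ queries that meets the most flagged pools. Since $Y$ is a candidate, $S$ misses at most $\alpha N$ flagged pools. So at most $2\alpha N<N/20$ pools meet $Y'$ and miss $S$.

Now fix any $S'$ with $|S'|\le\kappa$ and $|Y'\setminus S'|>\kappa/2$. A pool misses $S'$ and meets $Y'$ with probability at least $\frac12(1-e^{-1/4})\ge1/10$. By Hoeffding's inequality, except with probability $(k+1)^\kappa e^{-N/200}$, every such $S'$ has at least $N/20$ such pools. Then $S$ is not one of these sets. We may take $N$ as large as needed, because the radius in Theorem 1.2 does not depend on the number of queries. □

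*Proof of Theorem 1.3.* Let $u_1\ge\dots\ge u_k$ be the values $f_t^{+(J+1)M}(x)$ in sorted order, and put $u_{k+1}=0$. Let $\kappa$ range over $0,1,2,4,\dots,2^{J-1}$. Apply Lemma 4.1 to the $(\kappa+1)$-st largest of the functions $f_t^{+JM}$, taken to be 0 if $\kappa=k$. This gives $\Lambda_\kappa\le u_{\kappa+1}$ such that at most $\kappa$ queries have $f_t^{+JM}(x)>\Lambda_\kappa$.

For $\kappa\ge1$, apply Lemma 4.2 to the queries $f_t^{+(J-1)M}$ with parameters $(\Lambda_\kappa,\kappa)$, and remove the returned set. Apply it again to the remaining queries $f_t^{+(J-2)M}$ with parameters $((1+\alpha)\Lambda_\kappa,\kappa/2)$. Continue through the call whose second parameter is 1. This takes at most $J$ calls and removes a set $S_\kappa$ of fewer than $2\kappa$ queries. Every other query has $f_t(x)\le(1+\alpha)^J\Lambda_\kappa$. The same bound holds for $\kappa=0$ with $S_0=\emptyset$.

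Output
$$v_t=\Big\lfloor(1+\alpha)^J\min\{\Lambda_\kappa: t\notin S_\kappa\}\Big\rfloor\ \ge f_t(x).$$
For $j\ge2$, choose a power of two $\kappa\in(j/4,j/2]$, and for $j=1$ choose $\kappa=0$. Then $|S_\kappa|<j$, so the $j$-th largest output is at most $(1+\alpha)^Ju_{\lceil j/4\rceil}$. Since $(1+\alpha)^J\le2k^\gamma$, summing over $j$ gives $\sum_tv_t\le8k^\gamma\sum_ju_j$. Finally, $(J+1)M\le R$ when $C$ is large enough. □

### 4.3 Negation Restores the Square Root

The next argument is the standard reconstruction attack [DN03, DMT07].

**Proposition 4.3.** *For all large $n=|X|$, there are $O(n)$ queries of sensitivity 1, each the size of a bag difference, for which no $(1,0.01)$-DP algorithm meets the guarantee of Theorem 1.2 with $\alpha=1/400$, $\beta=0.1$, and $R<\sqrt n/40$.*

*Proof.* Identify databases with vectors in $\{0,1\}^n$. Draw $k=O(n)$ random sign vectors $q_t$, and use the queries $[\langle q_t,x\rangle]_+$ and $[-\langle q_t,x\rangle]_+$. Each is the size of the bag difference of two selections projected onto a constant.

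If $x,x'$ are at distance at least $n/10$, the Paley–Zygmund inequality gives $|\langle q_t,x-x'\rangle|\ge\sqrt n/5$ with probability at least $1/12$. Chebyshev's inequality gives $|\langle q_t,x\rangle|>20\sqrt n$ with probability at most $1/400$. By a union bound, we can fix the vectors so that the first event holds for at least $k/15$ indices for every such pair, and the second holds for at most $k/200$ indices for every $x$.

Subtracting the two outputs estimates $\langle q_t,x\rangle$ with error below $\sqrt n/10$ for at least 99% of the indices. Any database consistent with the estimates in this sense is within distance $n/10$ of $x$. We can thus guess at least 81% of the bits of a uniform $x$ in expectation. Privacy allows at most $(e+0.01)/(1+e)<74\%$. □

## 5 Black-Box Neighbor-Preserving Pipelines

We now work in the setting of Theorem 1.4. Write $y[A\leftarrow h]$ for $y$ with the slots in $A$ overwritten by $h$, and let $0$ be a fixed symbol. To *eliminate* $A$ from $g_t$ with error $e$ is to publish a function $g_t'$ of sensitivity at most 1 that depends only on $S_t\setminus A$ and satisfies $|g'_t(x)-g_t(x)|\le e$.

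### 5.1 One Pass of Elimination

**Lemma 5.1.** *Fix $\rho\in(0,1]$. Suppose all $|S_t|\le m$, where $m\ge(L_1/\epsilon)^C$ for a large enough $C=C(\rho)$. For any nonempty $A\subseteq[n]$, an $(\epsilon,\delta)$-DP algorithm outputs a set $O$ with $|O|\le|A|/\sqrt m$. With probability at least $1-\beta$, it also eliminates $A$ with error $100\rho m$ from every query with $|S_t\cap O|\le\rho m$.*

*Proof.* Put $a=\rho m$, $s=|A|$, $T=\lceil5L_1\rceil$, and $J=\lceil1/\rho\rceil$. Let $K=(L_1/\epsilon)^{C'}$, where $C'$ is large in terms of $\rho$ and $C$ is large in terms of $C'$. Put $W=\lceil10^5sK^JL_1\rceil$ and $b=\lceil TWm^{3/2}/s\rceil$.

*The algorithm.* Round $i\in[T]$ produces a set $A_i\supseteq A$ and contents $h_i$ for its slots. Define
$$D_{t,i}(y)=\min\{1,\ |g_t(y[A_i\leftarrow h_i])-g_t(y)|/(100a)\}.$$
The set $O$ starts empty, and a query is *active* while $|S_t\cap O|\le a$. We stop if no query is active. During round $i$, inactive queries have weight 0, and active queries have weight
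$$w_t=\exp\Big(\min_{y}\sum_{i'<i}D_{t,i'}(y)\Big),$$
where $y$ ranges over the strings that agree with $x$ outside $O$. Each round has two steps.

1. Repeat $W$ times: draw $t$ with probability proportional to $w_t$, and release $t$ with the label $g_t(x[O\leftarrow0])+\mathrm{Lap}(a/K)$. A slot joins $O$ as soon as it has appeared in $b$ of the drawn sets $S_t$, counted over all rounds.

2. Let $\ell(z)$ be the fraction of this round's drawn sets that contain $z$, and let $\psi_j=m/(sK^j)$. Choose $j\in\{0,\dots,J-1\}$ such that the band $P=\{z:\psi_{j+1}<\ell(z)\le\psi_j\}$ has $\ell(P)\le m/J\le a$. Put $A_i=A\cup\{z:\ell(z)>\psi_j\}$, so that $|A_i|\le2sK^j$. Choose $h_i$ by the $\epsilon/(2T)$-DP exponential mechanism. The score of $h$ is the average distance between the labels and the values $g_t(x[P\leftarrow0][A_i\leftarrow h])$. Its sensitivity is at most $\psi_{j+1}$.

For each query that remains active, let $g'_t(y)$ be the median over $i$ of $g_t(y[A_i\leftarrow h_i])$. It has sensitivity at most 1 and does not depend on $A$. Also $|O|\le TWm/b\le s/\sqrt m$.

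*Privacy.* Step 2 contributes privacy loss at most $\epsilon/2$ in total. Let $x'$ differ from $x$ in slot $z$, and consider one draw given the transcript so far. Let $I$ indicate that $z\in S_t\setminus O$. The density of the outcome under $x'$ is proportional to its density under $x$ times $e^u$, where $|u|\le\epsilon_0I$ and $\epsilon_0=2K/a$. The privacy loss of the draw is $\xi=-u+\ln\mathbb Ee^u$, with expectations taken under $x$.

Put $\lambda=4L_1/\epsilon$, $c=5\lambda^2\epsilon_0^2$, and $p=\mathbb EI$. For large $C$ we have $\lambda\epsilon_0\le1/10$. Using $e^v\le1+v+v^2$ for $|v|\le1$,
$$\mathbb E\,e^{\lambda\xi-cI}\le\exp\big(p\,(\lambda\epsilon_0^2-c+(\lambda\epsilon_0+c)^2)\big)\le1.$$
The indicators sum to at most $b$ over all draws, and $cb=O(\lambda^2K^{J+3}/(\rho^2\sqrt m))\le L_1$. Hence $\mathbb E\,e^{\lambda\sum\xi}\le e^{L_1}$, and $\Pr[\sum\xi>\epsilon/2]\le e^{-L_1}\le\delta$.

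*Accuracy.* With probability at least $1-\beta$, the following hold in all rounds.

- Every Laplace noise has absolute value at most $a$. The failure probability is at most $TWe^{-K}$.
- Every exponential mechanism loses at most $16TmL_1/(\epsilon K)\le a$. The failure probability is at most $Te^{-2L_1}$.
- For every possible pair $(A_i,h_i)$, the sample average of $D_{t,i}(x)$ is within $0.01$ of the average of its conditional means. This follows from Azuma's inequality and a union bound over at most $e^{2sK^JL_1}$ pairs, with failure probability at most $2Te^{-3L_1}$.

Each label is then within $2a$ of $g_t(x)$. So the true contents of $A_i$ have score at most $3a$, and $h_i$ has score at most $4a$. The sample average of $|g_t(x[A_i\leftarrow h_i])-g_t(x)|$ is therefore at most $7a$. Hence some draw of the round has conditional mean of $D_{t,i}(x)$ at most $0.08$.

Let $\Phi_i$ be the total weight at the start of round $i$. Weights only decrease as $O$ grows, so at the end of the round $\sum_tw_tD_{t,i}(x)\le0.08\,\Phi_i$. For an active query, changing the slots in $O$ changes $D_{t,i}$ by at most $0.02$. Since $e^v\le1+2v$ on $[0,1]$, we get $\Phi_{i+1}\le1.2\,\Phi_i$.

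As $\Phi_1=k$, every query that remains active has $\sum_iD_{t,i}(x)\le\ln k+0.22\,T<T/2$. More than half of the rounds thus have error below $100a$ on it, and so does the median. □

### 5.2 Proof of Theorem 1.4

We claim that for every integer $d\ge0$ and every $\alpha\in(0,1]$ there is a constant $C$ with the following property. If all $|S_t|\le m$ and $m\ge(L_1/\epsilon)^C$, then any $A$ with $|A|<m^{d/2}$ can be privately eliminated from all queries with error $\alpha m$.

The claim is trivial when $A$ is empty, which covers $d=0$. For $d\ge1$, apply Lemma 5.1 with $\rho=\alpha/200$. From the queries that it does not handle, eliminate $O$ by induction with error $\rho\alpha m/2$, and repeat on these queries. Each repetition removes more than $\rho m$ slots from their sets $S_t$, so a query is deferred fewer than $1/\rho$ times. Its total error is at most $\alpha m/2+100\rho m=\alpha m$. The number of calls is constant, so dividing $\epsilon,\delta,\beta$ among them proves the claim.

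Now group the queries by the power of two $m$ with $m/2<|S_t|\le m$, and divide the budget among the $O(\log n)$ groups. Suppose $m\ge2\min(n,k)^\gamma$ and $m$ meets the hypothesis of the claim for $d=\lceil2/\gamma\rceil+2$. Eliminate the union of the group's sets with error $\alpha m/2$. This is possible because the union has size at most $\min(n,km)<m^{d/2}$. The resulting functions are constants, and we output them. For all remaining queries, output the value on an arbitrary fixed string. Its error is at most $|S_t|\le\min(n,k)^\gamma(L_1/\epsilon)^{O(1)}$. □
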